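# The shape of overloaded cells in random wireless networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study heavily loaded cells in the planar Poisson network of Combes and Altman, with elastic traffic, path-loss exponent $\eta>2$ and no shadowing. With thermal noise, the typical cell conditioned on a large load converges, up to scaling and rotation, to the petal $r^{\eta/2}\le\cos(\eta\phi/2)$, with its base station at the tip. For $\eta=4$ this is one lobe of Bernoulli's lemniscate. We obtain the constant in the logarithmic tail of the load in closed form. The proof rests on a sharp isoperimetric inequality for $\int_K|z|^\alpha dz$ over convex sets containing the origin. We classify its extremal sets for every $\alpha>0$, and find transitions at $\alpha=1$ and $\alpha=2$. Without noise, we give the tail constant as a variational formula, prove that a disc centred at the base station is never a minimizer, and solve the problem in the limit $\eta\downarrow2$.

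## I. Introduction

A base station (BS) serving elastic traffic behaves as a processor sharing queue, which is stable when its load is below one [2]. Combes and Altman [1] studied this load when the BSs form a Poisson point process (PPP). On the line they found its law in several cases. In the plane they gave integral formulas for its moments, and observed that a gamma law fits simulations well.

When traffic is light, the fraction of unstable BSs is a tail probability of the load, and two moments do not determine it. One has to know which cells produce large loads. A natural guess is a large disc around the BS, since Voronoi cells of large area have that shape. We show that this guess is wrong for every $\eta>2$, with or without noise.

<u>Related work</u>:

Foss and Zuyev [5] gave two moments and tail bounds for additive functionals of the typical cell. Błaszczyszyn, Jovanovic and Karray [3] studied loads through a mean cell approximation. Ghatak, De Domenico and Coupechoux [4] approximated the load distribution of a noise-limited network by replacing each cell with a centred disc. These approximations are aimed at moderate loads.

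The shape of large cells is the subject of D. G. Kendall's problem. Hug, Reitzner and Schneider [6] proved that Poisson–Voronoi cells of large volume are nearly centred balls. For a general homogeneous increasing size functional, Hug and Schneider [7] reduced the tail constant and the limit shape to an isoperimetric problem, which must then be solved for each functional. We use their strategy, and extend it to loads that also depend on the interferers. Cells containing a prescribed convex body are studied in [8], and cells with a distant vertex in [9].

The Euler–Lagrange equation of our isoperimetric problem is a case of the planar isotropic $L_p$ dual Minkowski problem. Its smooth positive solutions were classified by Li and Wan [10] and Tao [11], using the period method of Andrews [12]. That classification does not give the minimizer for $\alpha\ge2$, which turns out to have the origin on its boundary. We use instead a calibration argument in the spirit of Sz.-Nagy [13].

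<u>Our contribution</u>:

We solve the isoperimetric problem for all $\alpha>0$, including the equality cases. For elastic traffic with noise, this gives the best possible constant in any tail bound for the load, the limit shape, the growth of the moments of [1], and the largest traffic that a large region can carry. Without noise we obtain the constant in variational form and rule out centred discs. To our knowledge, these constants and shapes are new.

Section II gives the model. Section III treats loads that depend only on distance, and Section IV treats elastic traffic. Section V concludes. The longer proofs are in the appendices.

## II. The model

We identify the plane with $\mathbb C$. Let $\Phi$ be a PPP of intensity $\lambda$. The typical cell $\mathcal C$ is the Voronoi cell of $0$ in $\Phi\cup\{0\}$. We consider two of the loads of [1].

**Assumption 1 (No interference).** For some $\alpha>0$, $\rho_0=\int_{\mathcal C}|z|^\alpha dz$.

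**Assumption 2 (Elastic traffic).** For some $\eta>2$, $P>0$ and $N_0\ge0$,
$$\rho_0=a\int_{\mathcal C}\frac{dz}{\ln(1+S(z))},\qquad S(z)=\frac{P|z|^{-\eta}}{N_0+\sum_{x\in\Phi}P|z-x|^{-\eta}}.$$
Here $a=\sigma\lambda_{us}\ln 2/w$, where $\sigma\lambda_{us}$ is the traffic density and $w$ the bandwidth. We write $\nu=N_0/P$.

Let $\mathcal K$ be the space of compact convex sets containing $0$, with the Hausdorff distance, and let $D$ be the closed unit disc. For $K\in\mathcal K$ with support function $h_K$, the *flower* of $K$ is
$$\mathcal B(K)=\bigcup_{z\in K}\{x:|x-z|<|z|\}=\{re^{i\theta}:0<r<2h_K(\theta)\}.$$
We have $K\subset\mathcal C$ if and only if $\Phi$ has no point in $\mathcal B(K)$. Define
$$B(K)=|\mathcal B(K)|=2\int_0^{2\pi}h_K^2\,d\theta,\qquad J_\alpha(K)=\int_K|z|^\alpha dz,$$
$$V_K(x)=\int_K\min\Big(1,\frac{|z|^\eta}{|z-x|^\eta}\Big)dz.$$
The minimum can be dropped when $x\notin\mathcal B(K)$. Since $S/(1+S)\le\ln(1+S)\le S$, Assumption 2 gives
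$$0\le\frac{\rho_0}{a}-\nu J_\eta(\mathcal C)-\sum_{x\in\Phi}V_{\mathcal C}(x)\le|\mathcal C|.\tag{1}$$

We study the event $\rho_0\ge t$ as $t\to\infty$, with all other parameters fixed. For elastic traffic this is the same as studying $\rho_0\ge1$ as the traffic tends to zero.

Given a length $\ell=\ell(t)\to\infty$ and a set $\mathcal M\subset\mathcal K$, we say that $\mathcal C/\ell$ *concentrates on* $\mathcal M$ if for every $\delta>0$ there is $\kappa>0$ such that, for all large $t$,
$$\mathbb P\big[\operatorname{dist}(\mathcal C/\ell,\mathcal M)\ge\delta\ \big|\ \rho_0\ge t\big]\le e^{-\kappa\lambda\ell^2}.$$

## III. No interference

### A. An isoperimetric inequality

The typical cell contains $K$ with probability $e^{-\lambda B(K)}$, so we look for the smallest flower at a given load. Put $q=\alpha+2$, and let $c_\alpha$ be the largest constant such that
$$B(K)\ge c_\alpha J_\alpha(K)^{2/q}\qquad\text{for all }K\in\mathcal K.$$
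A set of positive area that attains equality is called *extremal*. Let $\mathcal M_\alpha$ be the family of extremal sets with $J_\alpha=1$. For $\alpha\ge2$, define the *petal*
$$\Pi_\alpha=\{re^{i\phi}:\ |\phi|\le\pi/\alpha,\ \ 0\le r^{\alpha/2}\le\cos(\alpha\phi/2)\}.$$

**Theorem 1.** *For every $\alpha>0$ there is exactly one extremal set, up to rotation and dilation about $0$.*

*(i) If $\alpha\le1$, it is $D$, and $c_\alpha=4\pi\,(q/(2\pi))^{2/q}$.*

*(ii) If $1<\alpha<2$, it is smooth and has $0$ in its interior, but it is not a disc centred at $0$.*

*(iii) If $\alpha\ge2$, it is $\Pi_\alpha$, and*
$$c_\alpha=q^{1+2/q}Q_\alpha^{\alpha/q},\qquad Q_\alpha=\frac{2\sqrt\pi}{\alpha}\,\frac{\Gamma(3/2+2/\alpha)}{\Gamma(2+2/\alpha)}.\tag{2}$$

The proof is in Appendix B-A. The set $\Pi_2$ is a disc with $0$ on its boundary, and the inequality reads $B^2\ge24\pi J_2$. For $\alpha>2$ the petal has a corner of angle $2\pi/\alpha$ at $0$. The set $\Pi_4$ is a lobe of the lemniscate $r^2=\cos2\phi$, and the inequality reads $B^3\ge576\,J_4$.

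### B. Tail and shape

**Theorem 2.** *Under Assumption 1,*
$$\ln\mathbb P[\rho_0\ge t]\sim-c_\alpha\lambda\,t^{2/(\alpha+2)},$$
*and $\mathcal C/t^{1/(\alpha+2)}$ concentrates on $\mathcal M_\alpha$.*

Given Theorem 1, this is an instance of the general principle of [7]. Appendix B-B proves it together with the elastic case. It is the planar counterpart, at the logarithmic scale, of the Weibull laws found on the line in [1].

## IV. Elastic traffic

### A. Networks with thermal noise

**Theorem 3.** *Under Assumption 2 with $N_0>0$, and with $c_\eta$ given by (2),*
$$\ln\mathbb P[\rho_0\ge t]\sim-c_\eta\lambda\Big(\frac{t}{a\nu}\Big)^{2/(\eta+2)}.$$
*For $\ell=(t/(a\nu))^{1/(\eta+2)}$, the cell $\mathcal C/\ell$ concentrates on the rotations of the petal $\Pi_\eta$, dilated so that $J_\eta=1$.*

The proof is in Appendix B-B. The exponent of $t$ comes from scaling, and it already excludes a gamma tail. The constant is where the shape matters. For $\eta=4$, a centred disc has $B^3=192\pi^2J_4$. Restricting attention to centred discs therefore underestimates the extreme quantiles of the load by the factor $\pi^2/3\approx3.29$.

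**Corollary 1.** *In the setting of Theorem 3, as $N\to\infty$,*
$$\mathbb E[\rho_0^N]^{1/N}\sim a\nu\Big(\frac{(\eta+2)N}{2e\,c_\eta\lambda}\Big)^{1+\eta/2}.$$

*Proof.* For each $\epsilon>0$ and all large $t$, the tail lies between the two functions $\exp(-(1\pm\epsilon)c_\eta\lambda\ell^2)$. Integrate against $Nt^{N-1}dt$ and apply Stirling's formula. ∎

**Corollary 2.** *In the setting of Theorem 3, consider the BSs of the infinite network that lie in a square of area $v\to\infty$. In probability, their largest load is asymptotic to*
$$a\nu\Big(\frac{\ln v}{c_\eta\lambda}\Big)^{1+\eta/2}.$$
*The most loaded cell, seen from its BS, converges in probability to $\Pi_\eta$ up to rotation and dilation.*

*Proof.* Define $\ell_\pm$ by $c_\eta\lambda\ell_\pm^2=(1\pm\epsilon)\ln v$, and put $t_\pm=a\nu\ell_\pm^{\eta+2}$. The expected number of BSs in the square with load at least $t_+$ is $\lambda v\,\mathbb P[\rho_0\ge t_+]=v^{-\epsilon+o(1)}$.

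Fix $K\in\mathcal M_\eta$. Let $X$ count the BSs $x$ in the square for which $x+\mathcal B(\ell_-K)$ contains no BS. By (1), each of them has load at least $t_-$. We have $\mathbb EX=\lambda v^\epsilon$. Two of these flowers are disjoint unless their BSs are within distance $O(\ell_-)$, so the Mecke formula gives $\operatorname{Var}X=O(\ln v)\,\mathbb EX$. Hence $X>0$ with probability tending to one.

Finally fix $\delta>0$. Count the BSs in the square with load at least $t_-$ whose cell, recentred and divided by $\ell_-$, is at distance at least $\delta$ from $\mathcal M_\eta$. Their expected number is at most $v^{\epsilon-\kappa(1-\epsilon)/c_\eta+o(1)}$, which tends to zero for small $\epsilon$. ∎

Loads are proportional to the traffic density. The largest density for which all these BSs are stable is therefore asymptotic to
$$\frac{wP}{N_0\ln2}\Big(\frac{c_\eta\lambda}{\ln v}\Big)^{1+\eta/2}.$$

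### B. Interference-limited networks

When $N_0=0$, an excess of interferers outside the flower matters as much as the size of the cell. For $\tau,u\ge0$ define
$$\Lambda_K(\tau)=\int_{\mathbb C\setminus\mathcal B(K)}\big(e^{\tau V_K(x)}-1\big)dx,\qquad H(K,u)=B(K)+\sup_{\tau\ge0}\big(\tau u-\Lambda_K(\tau)\big).$$
Let $\gamma_\eta=\inf_{K\in\mathcal K}H(K,1)$, and let $\mathcal N_\eta$ be the set of minimizers.

**Theorem 4.** *Under Assumption 2 with $N_0=0$:*

*(i) We have $0<\gamma_\eta<\infty$ and*
$$\ln\mathbb P[\rho_0\ge t]\sim-\gamma_\eta\sqrt{\lambda t/a}.$$
*The set $\mathcal N_\eta$ is nonempty and compact, and $\mathcal C/(t/(a\lambda))^{1/4}$ concentrates on it.*

*(ii) For every $\eta>2$, $\mathcal N_\eta$ contains no disc centred at $0$.*

*(iii) As $\eta\downarrow2$, $\gamma_\eta\sim\sqrt{12(\eta-2)}$. The minimizers, divided by $(\eta-2)^{1/4}$, converge up to rotation to a disc of radius $(3\pi^2)^{-1/4}$ with $0$ on its boundary.*

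The proof is in Appendices B-B to B-D. By (i) and (ii), the rescaled overloaded cell stays a fixed distance away from all centred discs, with conditional probability tending to one.

## V. Conclusion

In the model of Assumption 2, heavily loaded cells are not discs around their BS. With noise they are petals with the BS at the tip, and the logarithmic tail of the load is known exactly. Without noise we have not identified the minimizers for fixed $\eta$, nor proved that they are unique. All the results are asymptotic and do not contradict the gamma fit of [1] at moderate loads. When the noise is weak, the regime of Theorem 3 should be expected only at very small probabilities.

## Appendix A. Auxiliary results

### A. Large deviations of the typical cell

Let $\Phi_n$ be a PPP of intensity $n$ with typical cell $\mathcal C_n$, and put $U_n=n^{-1}\sum_{x\in\Phi_n}V_{\mathcal C_n}(x)$.

**Proposition 1.** *The function $H$ has compact sublevel sets in $\mathcal K\times[0,\infty)$. If $|K|>0$ and $u\geq0$, then*
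$$\liminf_{n\to\infty}\tfrac1n\ln\mathbb P[\mathcal C_n\supset K,\ U_n\ge u]\ge-H(K,u).\tag{3}$$
*If $F\subset\mathcal K\times[0,\infty)$ is closed, then*
$$\limsup_{n\to\infty}\tfrac1n\ln\mathbb P[(\mathcal C_n,U_n)\in F]\le-\inf_FH.\tag{4}$$

*Proof.* If $K\subset MD$, then $V_K\le V_{MD}\le C_M(1+|x|)^{-\eta}$. In particular $\Lambda^M=\int_{\mathbb C}(e^{V_{MD}}-1)\,dx$ is finite.

When $K_j\to K$, the indicators of $K_j$ and $\mathcal B(K_j)$ converge almost everywhere to those of $K$ and $\mathcal B(K)$. So $B$, $J_\alpha$ and $\Lambda_K(\tau)$ are continuous in $K$, and $H$ is lower semicontinuous. Moreover $B(K)\ge\pi\max_{z\in K}|z|^2$, and $H(K,u)\ge u-\Lambda^M$ when $K\subset MD$. Blaschke's selection theorem then gives compact sublevel sets.

For (3), the flower $\mathcal B(K)$ is empty with probability $e^{-nB(K)}$. On this event $\mathcal C_n\supset K$ and
$$nU_n\ge\sum_{x\in\Phi_n\setminus\mathcal B(K)}V_K(x).$$
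This sum is independent of the event, and its logarithmic moment generating function is $n\Lambda_K$. Since $\Lambda_K$ is finite and superlinear, $H(K,\cdot)$ is finite and continuous. Cramér's theorem [15, §2.2] gives (3) for integer $n$, and monotonicity of the sum in $n$ extends it to real $n$.

For (4), fix $(K,u)$, $\tau\ge0$ and $\delta>0$. Suppose that $\mathcal C_n$ is within distance $\delta$ of $K$. Then $\mathcal C_n\subset K+\delta D$, and $\Phi_n$ has no point in
$$\mathcal B_\delta=\{re^{i\theta}:0<r<2(h_K(\theta)-\delta)\}.$$
By independence and the Chernoff bound, the probability that this happens and $U_n>u-\delta$ is at most
$$\exp\Big(-n\Big[|\mathcal B_\delta|+\tau(u-\delta)-\int_{\mathbb C\setminus\mathcal B_\delta}(e^{\tau V_{K+\delta D}}-1)\,dx\Big]\Big).$$
As $\delta\to0$, the bracket tends to $B(K)+\tau u-\Lambda_K(\tau)$. A finite covering now proves (4) for compact $F$.

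It remains to prove exponential tightness. If $\mathcal C_n\not\subset MD$, then one of six fixed open sectors of angle $\pi/3$ and radius $M$ is empty. This has probability at most $6e^{-n\pi M^2/6}$. Also
$$\mathbb P[\mathcal C_n\subset MD,\ U_n>u]\le e^{-n(u-\Lambda^M)}.$$
Taking $M$ large and then $u$ large extends (4) to closed sets. ∎

### B. The flower area as a boundary integral

Let $K\in\mathcal K$ have positive area. Parametrize $\partial K$ counterclockwise by arclength, as $z(s)=re^{i\phi}$. For almost every $s$, let $\psi\in[-\pi/2,\pi/2]$ be the angle from $z$ to the outer normal. Then $r'=-\sin\psi$ and $r\phi'=\cos\psi$. Put
$$g(\psi)=\psi+\sin\psi\cos\psi,\qquad\text{so that}\qquad g'(\psi)=2\cos^2\psi.$$

**Proposition 2.** *We have*
$$qJ_\alpha(K)=\oint r^{\alpha+1}\cos\psi\,ds,\qquad \tfrac12B(K)=\oint r(\cos\psi+\psi\sin\psi)\,ds.$$

*Proof.* The first formula is the divergence theorem for the field $|z|^\alpha z$.

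For the second, suppose first that $K$ is smooth, has positive curvature, and has $0$ in its interior. The normal angle is $\theta=\phi+\psi$, and $h_K(\theta)=r\cos\psi$. Integrating by parts,
$$\tfrac12B(K)=\oint r^2\cos^2\psi\,d\phi+\tfrac12\oint r^2\,dg(\psi)=\oint r\big(\cos^3\psi+g(\psi)\sin\psi\big)ds,$$
which is the claim. The integrand is a continuous function of the boundary point and its normal. The general case follows by approximation, using the weak continuity of support measures [14, §4.2]. ∎

### C. A period integral

For $0<m<R$, let $y(r)=cr^q+E$ be the unique function of this form that equals $r^2$ at $r=m$ and at $r=R$. Put
$$T_\alpha(m,R)=2\int_m^R\sqrt{\frac{y(r)}{r^2-y(r)}}\ \frac{dr}r.$$

**Proposition 3.** *$T_\alpha(m,R)<2\pi$ if $\alpha\ge2$, and $T_\alpha(m,R)>2\pi$ if $0<\alpha\le1$.*

This period and its monotonicity are studied in [10]. We give a direct proof of the two bounds.

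*Proof.* For $q'>q$, the function $r^{q'}$ is convex in $r^q$. So, with $m$ and $R$ fixed, $y$ and $T_\alpha$ decrease with $\alpha$. It suffices to treat $\alpha=2$ and $\alpha=1$. We use
$$\int_b^{b'}\frac{du}{\sqrt{(b'-u)(u-b)}}=\pi,\qquad\int_b^{b'}\frac{du}{u\sqrt{(b'-u)(u-b)}}=\frac{\pi}{\sqrt{bb'}}.$$

For $\alpha=2$ we have $y=c(r^4+m^2R^2)$ and $r^2-y=c(R^2-r^2)(r^2-m^2)$. With $u=r^2$,
$$T_2=\int_{m^2}^{R^2}\frac{\sqrt{1+m^2R^2/u^2}}{\sqrt{(R^2-u)(u-m^2)}}\,du.$$
The numerator is less than $1+mR/u$, so $T_2<2\pi$.

For $\alpha=1$, put $r_0=\sqrt{mR}$ and $\mu=mR/(m+R)$. Then $y=c(r^3+\mu r_0^2)$ and $r^2-y=c(R-r)(r-m)(r+\mu)$. Hence
$$T_1=2\int_m^R\sqrt{\frac{r+\mu r_0^2/r^2}{r+\mu}}\ \frac{dr}{\sqrt{(R-r)(r-m)}}.$$
By concavity of the square root, the first factor is at least
$$1+\frac{\mu}{r+\mu}\Big(\frac{r_0}r-1\Big)\ \ge\ 1+\frac{\mu}{r_0+\mu}\Big(\frac{r_0}r-1\Big),$$
with strict inequality for $r\ne r_0$. The last term integrates to zero, so $T_1>2\pi$. ∎

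### D. A series inequality

**Proposition 4.** *Let $\beta\ge1$ and $(1-\zeta)^{-\beta}=\sum_{k\ge0}p_k\zeta^k$. For $0<y\le1/2$,*
$$\sum_{k\ge0}\big[2(\beta-k)^2-\beta-k\big]\,p_k^2\,y^{2k}>0.$$

*Proof.* Regard $k$ as a random variable with weights proportional to $p_k^2y^{2k}$, and let $\mu$ be its mean. Put
$$u=\frac y{1-y}\in(0,1],\qquad s=\frac{y^2}{1-y^2}=\frac{u^2}{1+2u}.$$
The recursion $(k+1)p_{k+1}=(\beta+k)p_k$ gives $\mathbb Ek^2=y^2\,\mathbb E(\beta+k)^2$, that is, $\mathbb Ek^2=s(\beta^2+2\beta\mu)$. Since $\frac y2\frac{d\mu}{dy}=\operatorname{Var}k$,
$$\frac{u(1+u)}2\,\frac{d\mu}{du}=s(\beta^2+2\beta\mu)-\mu^2.\tag{5}$$

Let $d=9\beta/(12\beta+4)$ and $b=\beta-d$. Then $1/2<d<3/4$. Also $b(3-4d)>d^2$, because this is equivalent to $63\beta>60$.

We claim that $\mu<bu$ on $(0,1]$. This holds near $0$, where $\mu=O(u^2)$. At a first point of equality we would have $d\mu/du\ge b$, while the right side of (5) would equal $sd\,(d+2b(1+u))$. This would give
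$$d^2\ \ge\ b\,\frac{1+u}{2u}\,(1+2u-4du)\ \ge\ b(3-4d),$$
a contradiction.

The expectation whose sign we need is
$$\mathbb E[2(\beta-k)^2-\beta-k]=2\beta^2(1+s)-\beta-\mu\big(4\beta(1-s)+1\big).$$
Replacing $\mu$ by $bu$ decreases it. After this replacement, multiply by $1+2u$ and use $4\beta d=3\beta-4d/3$. The result is
$$\beta(1-u)\big[2\beta(1-u)(1+2u)+3u^2-u-1\big]+\tfrac d3\,u\,(4u^2-2u-1).$$
The bracket is at least $1+u-u^2\ge1$, so the first term is at least $1-u$. Since $4u^2-2u-1>-4(1-u)$ and $d<3/4$, the second term exceeds $-(1-u)$. ∎

## Appendix B. Proofs

### A. Proof of Theorem 1

**Step 1: normalization.** The function $r^2-r^q$ increases from $0$ to its maximum $E_*$, attained at $r_*=(2/q)^{1/\alpha}$, and then decreases. For $E\in[0,E_*]$, let $m_E\le R_E$ be the nonnegative solutions of $r^2-r^q=E$. Between them, define $\chi_E(r)\in[0,\pi/2]$ by
$$\cos^2\chi_E(r)=r^\alpha+E/r^2.$$
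Put
$$A(E)=2\pi E+2\int_{m_E}^{R_E}r\,g(\chi_E(r))\,dr,\qquad T(E)=2\int_{m_E}^{R_E}\cot\chi_E(r)\,\frac{dr}{r}.$$
For $0<E<E_*$ we have $T(E)=T_\alpha(m_E,R_E)$.

For fixed $r$, the function $g(\chi_E(r))$ has derivative $-r^{-2}\cot\chi_E(r)$ in $E$, and it vanishes at $E=r^2-r^q$. Tonelli's theorem gives
$$A(E)=2\pi E+\int_E^{E_*}T(E')\,dE'.\tag{6}$$

Let $K\in\mathcal K$ have positive area, and let $m$ and $R$ be the minimum and maximum of $|z|$ on $\partial K$. If $m<R$, dilate $K$ so that $R^2-m^2=R^q-m^q$. If $m=R$, dilate it so that $R=r_*$. In both cases $(m,R)=(m_E,R_E)$ for some $E\in[0,E_*]$. We have $E=0$ exactly when $0\in\partial K$, and $E=E_*$ exactly when $K$ is a centred disc.

**Step 2: the lower bound.** For $\psi,\chi\in[0,\pi/2]$,
$$\cos\psi+\psi\sin\psi\ \ge\ \cos^2\chi\,\cos\psi+g(\chi)\sin\psi,$$
with equality only at $\chi=\psi$. Indeed, the two sides agree there, and the derivative of the right side in $\chi$ is $2\cos\chi\sin(\psi-\chi)$.

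Apply this to $|\psi|$ and $\chi_E(r)$ in Proposition 2:
$$\tfrac12B(K)\ge qJ_\alpha(K)+E\oint d\phi+\oint r\,g(\chi_E(r))\,|r'|\,ds.$$
If $E>0$, then $0$ is an interior point and $\oint d\phi=2\pi$. Along $\partial K$, the radius travels from $m$ to $R$ and back. Therefore
$$\tfrac12B(K)\ge qJ_\alpha(K)+A(E).\tag{7}$$

Equality holds exactly when $|\psi|=\chi_E(r)$ almost everywhere and $r$ is monotone on each of the two arcs joining a minimum to a maximum. In that case $\partial K$ consists of two arcs on which
$$|d\phi/dr|=\cot\chi_E(r)/r,\tag{8}$$
possibly joined by arcs of the circles $r=m$ and $r=R$.

Apply the inequality of arithmetic and geometric means, with weights $2/q$ and $\alpha/q$, to the right side of (7). This gives
$$B(K)\ge q^{1+2/q}\big(2A(E)/\alpha\big)^{\alpha/q}\,J_\alpha(K)^{2/q}.\tag{9}$$
Equality in (9) means equality in (7) together with $A(E)=\frac\alpha2\,qJ_\alpha(K)$. Given equality in (7), the second condition is equivalent to
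$$B(K)=q^2J_\alpha(K).\tag{10}$$
It remains to minimize $A$ and to exhibit a set that attains equality at the minimizer.

**Step 3: $\alpha\ge2$.** By (6) and Proposition 3, $A$ is strictly increasing, so its only minimizer is $E=0$.

On $\partial\Pi_\alpha$ we have $\psi=\alpha\phi/2$ and $\cos^2\psi=r^\alpha$. The normal angle $\theta=q\phi/2$ is increasing, and the interior angle at $0$ is $2\pi/\alpha\le\pi$. So $\Pi_\alpha$ is convex, and it attains equality in (7) with $E=0$.

Its support function satisfies $h^2=r^q$ along the arc and vanishes in the remaining directions. Hence
$$qJ_\alpha(\Pi_\alpha)=\int r^q\,d\phi=\frac2\alpha\int_{-\pi/2}^{\pi/2}\cos^{2+4/\alpha}\psi\,d\psi=Q_\alpha,\qquad B(\Pi_\alpha)=2\int r^q\,d\theta=qQ_\alpha.$$
Thus (10) holds, the petal is extremal, and (2) follows.

Any normalized extremal set has $E=0$ and attains equality in (7). By (8), its boundary consists of the two halves of $\partial\Pi_\alpha$, separated by an arc of the unit circle of some angle $\delta\ge0$. Then $qJ_\alpha=Q_\alpha+\delta$. Equality in (9) requires $qJ_\alpha=2A(0)/\alpha=Q_\alpha$, so $\delta=0$.

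**Step 4: $\alpha\le1$.** Now $A$ is strictly decreasing, so its only minimizer is $E_*$. The disc $r_*D$ attains equality in (7). It satisfies (10) because $4\pi r_*^2=2\pi q\,r_*^q$. This proves (i).

**Step 5: $1<\alpha<2$.** This is the only step that relies on Li and Wan [10]. We use two of their results on positive solutions of
$$(h^2+h'^2)^{\alpha/2}(h''+h)=h.\tag{11}$$

- The period of a nonconstant solution is a continuous function of $\max h/\min h\in(1,\infty)$. It tends to $2\pi/\sqrt\alpha$ at $1$ and to $\pi+2\pi/\alpha$ at $\infty$ (Theorem 3.1 there, with $p=2$).
- For $1<\alpha<2$ there is exactly one nonconstant $2\pi$-periodic solution, up to rotation (Theorem 1.2 there, Case (3), Subcase 5).

For $0<E<E_*$, consider the equation $(dr/d\phi)^2=r^2\tan^2\chi_E(r)$. Its right side is smooth and has simple zeros at $m_E$ and $R_E$. So it has a smooth solution oscillating between these values, with period $T(E)$.

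The distance from $0$ to the tangent of this curve is $h=(r^q+E)^{1/2}$. Its curvature is $r^{-1}dh/dr=qr^\alpha/(2h)$, which is positive. As a function of the normal angle, $h$ therefore satisfies
$$r^\alpha(h''+h)=2h/q,\qquad r^2=h^2+h'^2.\tag{12}$$
This is (11) up to a dilation. Its period is again $T(E)$, since $\psi=0$ at the extrema of $r$, and $\max h/\min h=R_E/m_E$.

By the first result, $T>2\pi$ near $0$ and $T<2\pi$ near $E_*$. By (6), every minimizer $E$ of $A$ is then an interior point and satisfies $T(E)=2\pi$. For such $E$ the curve closes up. It bounds a smooth convex set $K_E$ that attains equality in (7).

Multiplying (12) by $h$ and integrating in $\theta$ gives $qJ_\alpha(K_E)=B(K_E)/q$, which is (10). So $K_E$ is extremal. Conversely, every normalized extremal set is a rotation of such a $K_E$, because the two arcs (8) already use the full angle $2\pi$. The second result gives uniqueness. ∎

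### B. Proof of Theorems 2, 3 and 4(i)

Take $\ell=t^{1/(\alpha+2)}$, $\ell=(t/(a\nu))^{1/(\eta+2)}$ and $\ell=(t/(a\lambda))^{1/4}$ in the three cases respectively. Put $n=\lambda\ell^2$ and $\Phi_n=\Phi/\ell$, so that $\mathcal C_n=\mathcal C/\ell$. For Theorem 2, fix any $\eta>2$ in the definition of $U_n$.

Since $V_{\ell K}(\ell x)=\ell^2V_K(x)$, inequality (1) becomes
$$0\le\rho_0/a-\nu\ell^{\eta+2}J_\eta(\mathcal C_n)-\lambda\ell^4U_n\le\ell^2|\mathcal C_n|.$$
Let $Z(K,u)$ be $J_\alpha(K)$, $J_\eta(K)$ and $u$ in the three cases. Because $\eta>2$, there is in each case a deterministic $\epsilon_t\to0$ such that
$$Z(\mathcal C_n,U_n)\le\rho_0/t\le Z(\mathcal C_n,U_n)+\epsilon_t\,(U_n+|\mathcal C_n|).\tag{13}$$

The function $H(K,u)$ is nondecreasing in $u$, and $H(K,0)=B(K)$. So the infimum $H_*$ of $H$ on $\{Z\ge1\}$ equals $c_\alpha$, $c_\eta$ and $\gamma_\eta$ respectively. It is finite, and by Proposition 1 it is attained on a compact set. The first coordinates of the minimizers form the set $\mathcal M$, which is $\mathcal M_\alpha$, $\mathcal M_\eta$ or $\mathcal N_\eta$. Since $H(K,1)=\infty$ when $|K|=0$, all minimizers have positive area, and $H_*>0$.

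By (3) and (13), $\liminf\frac1n\ln\mathbb P[\rho_0\ge t]\ge-H_*$.

For the upper bound, let $F\subset\mathcal K$ be closed, and put
$$F_\epsilon=\{(K,u):K\in F,\ Z(K,u)+\epsilon(u+|K|)\ge1\}.$$
These closed sets decrease to $F_0$ as $\epsilon\downarrow0$. Compactness of the sublevel sets gives $\inf_{F_\epsilon}H\uparrow\inf_{F_0}H$. By (4) and (13),
$$\limsup\tfrac1n\ln\mathbb P[\rho_0\ge t,\ \mathcal C_n\in F]\le-\inf_{F_0}H.$$
Taking $F=\mathcal K$ proves the tail asymptotics.

Now take $F=\{K:\operatorname{dist}(K,\mathcal M)\ge\delta\}$. The infimum over $F_0$ is infinite or attained, so it is strictly larger than $H_*$. This proves concentration. Theorem 1(iii) identifies $\mathcal M_\eta$ and $c_\eta$. ∎

### C. Proof of Theorem 4(ii)

We move the disc off centre while keeping its flower area fixed. For small $\epsilon\in\mathbb C$, put
$$\varrho=(1-|\epsilon|^2/2)^{1/2},\qquad K_\epsilon=\epsilon+\varrho D.$$
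Then $B(K_\epsilon)=4\pi\varrho^2+2\pi|\epsilon|^2=B(D)$.

**Step 1.** We show that on any compact interval of values $\tau>0$,
$$\Lambda_{K_\epsilon}(\tau)>\Lambda_D(\tau)\quad\text{for all sufficiently small }\epsilon\ne0.\tag{14}$$
All error terms below are uniform on that interval.

Drop the minimum from $V_{K_\epsilon}$, which does not change $\Lambda_{K_\epsilon}$. The flower $\mathcal B(K_\epsilon)$ and the disc $2\epsilon+2D$ have the same area. Both have polar radius $2+2\operatorname{Re}(\bar\epsilon e^{i\theta})+O(|\epsilon|^2)$.

Their two set differences therefore have equal areas, of order $O(|\epsilon|^2)$. They lie within $O(|\epsilon|)$ of the circle $|x|=2$, on which $V_D$ is constant. Replacing the flower by the disc thus changes the integral by $o(|\epsilon|^2)$. After translation,
$$\Lambda_{K_\epsilon}(\tau)=\int_{|x|>2}\big(e^{\tau W}-1\big)dx+o(|\epsilon|^2),\qquad W=\int_{|z|\le\varrho}\Big|\frac{z+\epsilon}{z-x-\epsilon}\Big|^\eta dz.$$

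Treat $\epsilon$ and $\varrho$ as independent variables in $W$. Since $\eta>2$, the function $|x|^\eta W$ is $C^2$ in $(1/x,\epsilon,\varrho)$ for $|1/x|\le1/2$ and $(\epsilon,\varrho)$ near $(0,1)$. Let $\overline W$ be the average of $W$ over the argument of $\epsilon$. Using $\varrho=1-|\epsilon|^2/4+O(|\epsilon|^4)$, we obtain, uniformly for $|x|\ge2$,
$$\overline W=V_D(x)+\tfrac14|\epsilon|^2\,G(x)+o(|\epsilon|^2)\,|x|^{-\eta},$$
where $G=\Delta_\epsilon W-\partial_\varrho W$ is evaluated at $(\epsilon,\varrho)=(0,1)$.

Put $\beta=\eta/2$ and $\zeta=z/x$. A holomorphic function $f$ satisfies $\Delta|f|^\eta=\eta^2|f|^{\eta-2}|f'|^2$. Hence
$$\Delta_\epsilon W=4\int_D\frac{|\zeta|^{2\beta}}{|z|^2}\,\big|\beta(1-2\zeta)(1-\zeta)^{-\beta-1}\big|^2dz,\qquad\partial_\varrho W=\oint_{|z|=1}\frac{|\zeta|^{2\beta}}{|1-\zeta|^{2\beta}}\,ds.$$
In the notation of Proposition 4,
$$\beta(1-2\zeta)(1-\zeta)^{-\beta-1}=\sum_k(\beta-k)p_k\zeta^k.$$
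Parseval's identity on circles then gives
$$G(x)=4\pi\int_0^{1/|x|}\sum_k\big[2(\beta-k)^2-\beta-k\big]p_k^2\,y^{2\beta+2k}\,\frac{dy}y,$$
which is positive by Proposition 4.

The quantity $\Lambda_{K_\epsilon}$ depends only on $|\epsilon|$. Averaging over the argument of $\epsilon$ and using the convexity of the exponential,
$$\Lambda_{K_\epsilon}(\tau)-\Lambda_D(\tau)\ge\frac{\tau|\epsilon|^2}4\int_{|x|>2}e^{\tau V_D}\,G\,dx+o(|\epsilon|^2).$$
This proves (14).

**Step 2.** For $b>0$, scaling gives
$$\Lambda_{bK}(\tau)=b^2\Lambda_K(b^2\tau),\qquad H(bK,b^4u)=b^2H(K,u).\tag{15}$$
Suppose that $K=bD$ belongs to $\mathcal N_\eta$. Let $\tau_*$ maximize the strictly concave function $\tau-\Lambda_K(\tau)$ on $[0,\infty)$.

If $\tau_*=0$, then $\Lambda_K'(0)\ge1$ and $H(K,1)=B(K)$. By (15) and $e^x-1\ge x+x^2/2$ for $x\geq0$, there is $c>0$ such that $\Lambda_{sK}(\tau)\ge s^4\tau+c\tau^2$ for $s\in[1/2,1]$. Hence, for $s<1$ close to $1$,
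$$H(sK,1)\le s^2B(K)+\frac{(1-s^4)^2}{4c}<B(K).$$
This contradicts minimality.

So $\tau_*>0$. By continuity and concavity, the maximizer of $\tau-\Lambda_{bK_\epsilon}(\tau)$ lies in $[\tau_*/2,2\tau_*]$ for small $\epsilon$. By (14) and (15), on this interval the function is strictly smaller than $\tau-\Lambda_{bD}(\tau)$. The flower areas are equal, so $H(bK_\epsilon,1)<H(bD,1)$. This again contradicts minimality. ∎

### D. Proof of Theorem 4(iii)

Put $\epsilon=\eta-2\in(0,1]$. By (15),
$$\gamma_\eta=\sqrt\epsilon\ \min_{L\in\mathcal K}H(L,1/\epsilon),$$
and the minimizers correspond through $K=\epsilon^{1/4}L$.

Let $L\subset MD$. Then $V_L\le\pi M^2$, the flower of $L$ lies in $2MD$, and
$$V_L(x)=J_\eta(L)|x|^{-\eta}+O_M(|x|^{-3})\qquad\text{for }|x|\ge2M.$$
Also $J_\eta(L)=J_2(L)+O_M(\epsilon)$ and $\int V_L^2\,dx=O_M(1)$. It follows that
$$\Lambda_L'(0)=\frac{2\pi J_2(L)}\epsilon+O_M(1),\qquad\Lambda_L(1)=\frac{2\pi J_2(L)}\epsilon+O_M(1).\tag{16}$$

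If $J_2(L)>1/(2\pi)$, then $\Lambda_L'(0)\ge1/\epsilon$ for small $\epsilon$, and so $H(L,1/\epsilon)=B(L)$. Taking dilates of $\Pi_2$ gives
$$\limsup_{\epsilon\to0}\ \gamma_\eta/\sqrt\epsilon\ \le\ c_2/\sqrt{2\pi}=\sqrt{12}.$$

Minimizers $L_\epsilon$ therefore have bounded flower area, and lie in a fixed disc. Taking $\tau=1$ in $H(L_\epsilon,1/\epsilon)$ and using (16) gives $1-2\pi J_2(L_\epsilon)\le O(\epsilon)$.

Every limit point $L$ thus satisfies $J_2(L)\ge1/(2\pi)$ and $B(L)\le\sqrt{12}$. By Theorem 1 with $\alpha=2$, both are equalities, and $L$ is a disc with $0$ on its boundary. Such a disc of radius $r$ has flower area $6\pi r^2$, so $r=(3\pi^2)^{-1/4}$. Finally $\gamma_\eta/\sqrt\epsilon\ge B(L_\epsilon)\to\sqrt{12}$. ∎

## References

[1] R. Combes and E. Altman, "Flow-level performance of random wireless networks," arXiv:1307.7375, 2013.

[2] T. Bonald and A. Proutière, "Wireless downlink data channels: user performance and cell dimensioning," *ACM MobiCom*, 2003.

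[3] B. Błaszczyszyn, M. Jovanovic and M. K. Karray, "How user throughput depends on the traffic demand in large cellular networks," *WiOpt*, 2014.

[4] G. Ghatak, A. De Domenico and M. Coupechoux, "Accurate characterization of dynamic cell load in noise-limited random cellular networks," arXiv:1810.04906, 2018.

[5] S. Foss and S. Zuyev, "On a Voronoi aggregative process related to a bivariate Poisson process," *Adv. Appl. Probab.* 28, 1996.

[6] D. Hug, M. Reitzner and R. Schneider, "Large Poisson–Voronoi cells and Crofton cells," *Adv. Appl. Probab.* 36, 2004.

[7] D. Hug and R. Schneider, "Asymptotic shapes of large cells in random tessellations," *Geom. Funct. Anal.* 17, 2007.

[8] P. Calka, Y. Demichel and N. Enriquez, "Large planar Poisson–Voronoi cells containing a given convex body," *Ann. H. Lebesgue* 4, 2021.

[9] P. Calka, C. d'Errico and N. Enriquez, "Sharp asymptotics for the maximal distance from the boundary to the nucleus of a typical Poisson–Voronoi cell," arXiv:2511.11189, 2025.

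[10] H. Li and Y. Wan, "Classification of solutions for the planar isotropic $L_p$ dual Minkowski problem," arXiv:2209.14630, 2022.

[11] G. Tao, "The exact number of nonconstant positive solutions to the planar isotropic $L_p$ dual Minkowski problem," arXiv:2609.39636, 2026.

[12] B. Andrews, "Classification of limiting shapes for isotropic curve flows," *J. Amer. Math. Soc.* 16, 2003.

[13] B. Sz.-Nagy, "Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung," *Acta Sci. Math. (Szeged)* 10, 1941.

[14] R. Schneider, *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed., Cambridge University Press, 2014.

[15] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed., Springer, 1998.
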